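# Finite-Time Flocking Without Connectivity: A Prime-Factor Law for Graph Volume in Nonlinear Cucker–Smale Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines when the Cucker–Smale model with discrete $p$-Laplacian coupling, $p\in(1,2)$, flocks in finite time if its graph is selected at regular intervals and need never be connected. We give a necessary and sufficient condition on the set of available graphs. It implies that the least volume bound under which one periodic schedule flocks every initial state of $N$ agents is $2(P-1)$, where $P$ is the largest prime factor of $N$. For volume bounds $V$ between this threshold and $2(N-1)$, the optimal number of steps near alignment has order $N\log N/(V\log V)$. If the link weights fluctuate randomly, however slightly, the threshold holds globally: below it, almost every initial state almost surely cannot be flocked by any policy. For prescribed graphs, the condition is explicit for two graphs and undecidable for three.

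## I. Introduction

In the Cucker–Smale (C-S) model, agents reach a common velocity by responding to their neighbors [2]. Linear coupling aligns them only asymptotically. The $p$-Laplacian coupling with $p\in(1,2)$ aligns them exactly in finite time [3].

Song and Park [1] used this exact flocking time to ask how much communication flocking requires. For a graph that is connected at every instant, they proved finite-time flocking and bounded the flocking time from below in terms of graph volume. In their experiments, however, a policy picks a possibly disconnected graph every $0.1$ time units, and success is judged up to a tolerance. They suggest that the relation between time and connectivity may survive a weaker connectivity assumption.

This leads to two questions. First, which collections of disconnected graphs still produce exact flocking? Second, how small can their volume be?

Earlier work on nonlinear consensus gives sufficient conditions and counterexamples. Wang and Xiao [4] proved finite-time consensus for connected switching graphs and observed that a connected union of graphs is not enough. Further sufficient conditions cover digraphs with a spanning tree at all times [5], certain switching signals that include disconnected digraphs [6], and C-S models on switching sender networks [7]. We know of no necessary and sufficient condition on the available graphs.

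The closest results concern linear gossip algorithms, in which a group is instantly replaced by its average. Shi, Li, Johansson and Johansson [8] showed that pairwise averaging can terminate for all data exactly when $N$ is a power of two. Liu, Li, Anderson and Shi [9] obtained prime-factor conditions and fastest algorithms for cliques of equal size. These arguments use the rationality of averaging matrices. They do not apply directly to the C-S model, where a link may be cut before its endpoints agree, leaving a nonlinear, position-dependent partial exchange.

This study makes four contributions. First, we characterize the sets of graphs that allow finite-time flocking (Theorem 3.3). Second, we prove that under arbitrarily weak link noise, partial exchanges never produce an exact alignment that complete averaging would miss (Theorem 3.4). This holds for data of any size and for all policies at once. Third, combining these theorems with counting arguments adapted from [8, 9], we obtain the volume threshold and a sharp time–volume law (Theorem 3.5). Fourth, we show that no algorithm tests the condition for three prescribed graphs (Theorem 4.2), whereas reachability of asymptotic consensus is decidable for linear switching systems [10].

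Section II fixes notation, Section III proves the main theorems, Section IV treats particular sets of graphs, and Section V discusses what remains open.

## II. Background

### A. The Nonlinear C-S Model with Sampled Graphs

Fix $N\ge2$, $d\ge1$, $p\in(1,2)$, $\beta\in(0,1]$ and a step length $\tau>0$. Put
$$\alpha=p-1,\qquad \varphi(z)=\operatorname{sgn}(z)|z|^{\alpha},\qquad \psi(r)=(1+r^2)^{-\beta/2},\qquad \psi_{ij}=\psi(\|x_i-x_j\|).$$

A *menu* $\mathcal F$ is a nonempty set of simple undirected graphs on $\{1,\dots,N\}$. A *word* is a finite sequence from $\mathcal F$, and a *schedule* is an infinite one, $G_1,G_2,\dots$. A *random schedule* has independent terms, uniform on $\mathcal F$. For $(n-1)\tau\le t<n\tau$, the agents obey
$$x_i'=v_i,\qquad (v_i^k)'=\sum_{j:\{i,j\}\in G_n}g_{ij}(t)\,\psi_{ij}\,\varphi(v_j^k-v_i^k),\qquad k=1,\dots,d.\tag{2.1}$$
The gains $g_{ij}=g_{ji}$ are continuous with values in $[\frac12,1]$. Two cases are of interest:

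- The *ideal model* has $g\equiv1$. This is the system of [1].
- The *fading model* has $g_{ij}(t)=\theta(B_{ij}(t))$. Here the $B_{ij}$, $i<j$, are independent standard Brownian motions, and $\theta:\mathbb R\to[\frac12,1]$ is $C^1$ with $\theta'>0$. The function $\theta$ may be uniformly as close to $1$ as desired.

Define
$$X=\max_{i,j}\|x_i-x_j\|,\qquad D=\max_{i,j,k}|v_i^k-v_j^k|,\qquad T=\inf\{t:D(t)=0\}.$$
In each velocity coordinate the maximum is nonincreasing and the minimum is nondecreasing. Hence solutions are global, $D$ is nonincreasing, and $X'\le\sqrt d\,D$ almost everywhere. In particular, $T<\infty$ implies that $X$ stays bounded.

For a coordinate $u=v^k\in\mathbb R^N$, a vector $\ell\in\mathbb R^N$ and an arbitrarily oriented edge $f=\{i,j\}$, write $z_f=u_i-u_j$ and $\ell_f=\ell_i-\ell_j$. Then
$$(\ell\cdot u)'=-\sum_{f\in G_n}\ell_f\,g_f\psi_f\,\varphi(z_f).\tag{2.2}$$

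Consider two solutions with the same datum and schedule but with gains $g$ and $\tilde g$. Since $\varphi$ is increasing,
$$\tfrac12\big(\|\tilde v-v\|^2\big)'\le\sum_{k,f}|\tilde g_f\tilde\psi_f-g_f\psi_f|\,|\varphi(z_f)|\,|\tilde z_f-z_f|.$$
The velocities are bounded and $\psi$ is Lipschitz, so Gronwall's inequality gives
$$\sup_{[0,t]}\big(\|\tilde x-x\|+\|\tilde v-v\|\big)\le C_t\int_0^t\max_f|\tilde g_f-g_f|\,ds.\tag{2.3}$$
Thus solutions are unique and depend continuously on the gains.

### B. Graph Volume and Averaging Matrices

The volume $\operatorname{vol}(G)$ is twice the number of edges. Let $\Pi_G$ be the matrix that replaces each entry of a vector by the average over its connected component in $G$. It is a rational, doubly stochastic orthogonal projection. By (2.2), $\Pi_Gv^k$ is constant while $G$ is active. Put
$$W_n=\Pi_{G_n}\cdots\Pi_{G_1},\qquad J=\tfrac1N\mathbf 1\mathbf 1^T.$$
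A word is *exact* if its product $W_n$ equals $J$. A menu is *exact* if it has an exact word. Let $n(\mathcal F)$ be the least length of an exact word, or $\infty$ if there is none.

An initial datum is *generic* if $v_1^1(0),\dots,v_N^1(0)$ are linearly independent over $\mathbb Q$. Almost every datum is generic. For such a datum,
$$W_nv^1(0)\in\mathbb R\mathbf 1\quad\Longrightarrow\quad W_n=J,\tag{2.4}$$
because the rational rows of $W_n$ must coincide and its columns sum to $1$.

### C. Results from Probability and Group Theory

We use the following classical facts.

- **Cameron–Martin** [12]. Let $h$ be absolutely continuous with $h(0)=0$ and $h'\in L^2$. The law of $B+h$ has a density with respect to the law of $B$, and this density has second moment $\exp\int|h'|^2$.
- **Novikov–Boone** [13, Ch. IV]. Some finitely presented group has an unsolvable word problem.
- **Higman–Neumann–Neumann** [13, Ch. IV]. If $a,b\in H$ have the same order, then $H$ embeds in $\langle H,\xi\mid\xi^{-1}a\xi=b\rangle$.
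- **Sanov** [14]. The matrix $Y=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and its transpose freely generate a free group.

## III. Finite-Time Flocking on Disconnected Dynamic Networks

We begin with two estimates that hold for all gains.

**Lemma 3.1** (*Complete Averaging Near Alignment*). There is $c_0=c_0(N,p,\tau)>0$ with the following property. If $X\le R$ during step $n$ and $D^{2-p}\le c_0\psi(R)$ at its start, then $v^k(n\tau)=\Pi_{G_n}v^k((n-1)\tau)$ for all $k$.

*Proof.* Let $y=\|(I-\Pi_{G_n})v^k\|$. Then $y\le\sqrt N D$. Following paths within components also gives $y\le N^{3/2}\max_f|z_f|$. Hence
$$(y^2)'=-2\sum_fg_f\psi_f|z_f|^p\le-\psi(R)N^{-3p/2}y^p.$$
While $y>0$, the quantity $y^{2-p}$ therefore decreases at rate at least $\frac{2-p}2\psi(R)N^{-3p/2}$. For small $c_0$ it vanishes within time $\tau$. ∎

**Lemma 3.2** (*Asymptotic Flocking*). Suppose a fixed word whose graphs have connected union occurs in the schedule on nonoverlapping intervals, the $n$-th of which ends by time $Kn$. Then $X$ is bounded and $D\to0$, uniformly over data with $X(0),D(0)\le R$.

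*Proof.* We use a rank-weighted functional in the spirit of [11]. For $u=v^k$, let
$$S=\sum_{i<j}|u_i-u_j|,\qquad s_i=\sum_j\operatorname{sgn}(u_i-u_j).$$
Almost everywhere $S'=\sum_is_iu_i'$. Since $u_i>u_j$ implies $s_i-s_j\ge2$,
$$-S'\ge2\sum_fg_f\psi_f|z_f|^\alpha\ge\sum_i|u_i'|.\tag{3.1}$$

Let $\Delta$ be the decrease of $S$ over one occurrence of the word, and let $\psi_*\in(0,1]$ bound all $\psi_{ij}$ from below there. Each edge $f$ of the union is active for at least time $\tau$. By (3.1), $|z_f|\le(\Delta/(\tau\psi_*))^{1/\alpha}$ at some instant, and $z_f$ varies by at most $\Delta$ over the occurrence. The union is connected, so at the start of the occurrence
$$S\le N^3\Big(\Delta+\big(\Delta/(\tau\psi_*)\big)^{1/\alpha}\Big).$$
As $S\le N^2R$ and $\alpha<1$, this gives $\Delta\ge c\psi_*S$ with $c=c(N,p,\tau,R)>0$.

Put $D_n=D(Kn)$ and $X_n=\max_{[0,Kn]}X$. Using $\psi(r)\ge1/(1+r)$, we obtain
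$$D_n\le N^2R\exp\Big(-\sum_{j\le n}\frac c{1+X_j}\Big),\qquad X_{n+1}\le X_n+\sqrt d\,KD_n.$$
First, $X_n=O(n)$, so $D_n\to0$. Then $X_n=o(n)$, so $c/(1+X_j)\ge2/j$ for large $j$. Hence $D_n=O(n^{-2})$ and $X_n$ is bounded. Each estimate is uniform in the data. ∎

We now state the main results.

**Theorem 3.3** (*Criterion for Finite-Time Flocking*). Fix any gains, for instance $g\equiv1$, and any $R>0$.

(i) If $\mathcal F$ is exact, then some periodic schedule has $T$ bounded on every bounded set of data. Moreover, almost every random schedule has $T<\infty$ for all data.

(ii) If $\mathcal F$ is not exact, then for every periodic schedule, and for almost every random schedule, there is $\delta>0$ such that $T=\infty$ for all generic data with $X(0)\le R$ and $D(0)\le\delta$.

(iii) For each $n$ there is $\delta>0$ with the following property. A generic datum with $X(0)\le R$ and $D(0)\le\delta$ admits a schedule with $T\le n\tau$ if and only if $n\ge n(\mathcal F)$.

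*Proof.* (i) An exact word has connected union, since otherwise its product would be block diagonal. Repeat it periodically. By Lemma 3.2, every step after some time satisfies the hypothesis of Lemma 3.1, and this time is uniform on bounded sets of data. The next full copy of the word applies $J$ to each coordinate.

For a random schedule, cut the sequence into consecutive blocks of the length of the word. By the law of large numbers, the blocks equal to the word have positive density. So Lemma 3.2 applies with some finite $K$, and the same argument works.

(ii) If the graphs used have disconnected union, the mean velocities of its components are conserved. For a generic datum these means differ, so $T=\infty$.

Otherwise apply Lemma 3.2 to the period, or to a word listing the whole menu. It gives $X\le R'$ for all times and all data with $X(0),D(0)\le R$. Choose $\delta\le R$ with $\delta^{2-p}\le c_0\psi(R')$. Then Lemma 3.1 gives $v^1(n\tau)=W_nv^1(0)$ for all $n$. By (2.4), this vector is never constant.

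(iii) Under every schedule, $X\le R+\sqrt d\,n\tau\delta$ on $[0,n\tau]$. For small $\delta$, Lemma 3.1 gives $v^k(n\tau)=W_nv^k(0)$ for all $k$. Now use (2.4). ∎

Lemma 3.1 says nothing far from alignment. A policy might also leave its range deliberately, by letting agents drift apart until their links are weak. The next theorem shows that in the fading model neither possibility removes the obstruction.

**Theorem 3.4** (*Rigidity of Exact Alignment*). In the fading model, fix any initial datum. Almost surely, for all schedules, all $n$ and $k$, and all $\ell\in\mathbb Q^N$,
$$\ell\cdot v^k(n\tau)=0\quad\Longrightarrow\quad \ell\cdot W_nv^k(0)=0.\tag{3.2}$$
In particular, for a generic datum, $T\le n\tau$ implies $W_n=J$.

The exceptional event does not depend on the schedule. The theorem therefore covers every policy, even one that knows the future noise.

*Proof.* There are countably many words and rational vectors, so we may discard a null event for each. Fix a word $G_1,\dots,G_n$ and a coordinate $u=v^k$. Put $t_*=n\tau$ and $G=G_n$. All edges below belong to $G$, all events depend on the Brownian paths $\omega$ on $[0,t_*]$, and derivatives at $t_*$ are taken from the left.

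*Step 1: a test for null events.* Fix an edge $e$. For $0<\varepsilon<\tau$, obtain $\omega^\varepsilon$ from $\omega$ by adding
$$h_\varepsilon(t)=\varepsilon^{-1/2}(t-t_*+\varepsilon)_+$$
to $B_e$. We claim that an event $E$ is null if each $\omega\in E$ has $\omega^\varepsilon\notin E$ for all sufficiently small $\varepsilon$.

Given $\delta>0$, choose an event $E'$ determined by the paths up to some time before $t_*$, with $\mathbb P(E\triangle E')<\delta$. This is possible because the paths are continuous. For small $\varepsilon$, the shift does not affect membership in $E'$. Since $\int_0^{t_*}|h_\varepsilon'|^2=1$, the Cameron–Martin theorem and the Cauchy–Schwarz inequality give
$$\mathbb P(\omega\in E,\ \omega^\varepsilon\notin E)\le\mathbb P(E\triangle E')+\mathbb P(\omega^\varepsilon\in E\triangle E')\le\delta+2\sqrt\delta.$$
The left side tends to $\mathbb P(E)$ as $\varepsilon\to0$, which proves the claim.

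For fixed $\omega$, mark the quantities belonging to $\omega^\varepsilon$ with a tilde. Nothing changes before $t_*-\varepsilon$. Uniformly on $[t_*-\varepsilon,t_*]$, with $\kappa=\theta'(B_e(t_*))>0$, we have
$$\tilde g_e-g_e=\kappa h_\varepsilon+o(\varepsilon^{1/2}),\qquad \|\tilde x-x\|+\|\tilde v-v\|=O(\varepsilon^{3/2}).\tag{3.3}$$
The second estimate follows from (2.3).

In Steps 2 and 3, fix a rational $\ell$ with $\ell_e\ne0$. Put $\mu=\kappa\,\ell_e\,\psi_e(t_*)\,\varphi(z_e(t_*))$, which is nonzero when $z_e(t_*)\neq0$.

*Step 2: the event $\{z_e(t_*)\ne0,\ (\ell\cdot u)'(t_*)=0\}$ is null.* Split this event into finitely many pieces according to the set $Z=\{f:z_f(t_*)=0\}$. Suppose $\omega$ and $\omega^\varepsilon$ lie in the same piece. Edges in $Z$ contribute nothing to (2.2) at $t_*$ for either path. Near each remaining value $z_f(t_*)$, the function $\varphi$ is Lipschitz. Subtracting the two versions of (2.2) and using (3.3) gives
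$$0=-\mu\varepsilon^{1/2}+o(\varepsilon^{1/2}).$$
This is impossible for small $\varepsilon$, so Step 1 applies to each piece.

*Step 3: the following event is null:*
$$z_e(t_*)\ne0,\qquad \ell\cdot u(t_*)=0,\qquad \big(z_f(t_*),z_f'(t_*)\big)\ne(0,0)\ \text{ whenever }\ell_f\ne0.\tag{3.4}$$
On this event, each edge with $\ell_f\ne0$ satisfies $|z_f(t)|\ge c(t_*-t)$ near $t_*$, for some $c>0$. For $z\neq0$ and all real $b$,
$$|\varphi(z+b)-\varphi(z)|\le C|b|\,|z|^{\alpha-1}.$$
This follows from the mean value theorem when $|b|\le|z|/2$, and from Hölder continuity otherwise. Hence, for these edges,
$$\int_{t_*-\varepsilon}^{t_*}|\varphi(\tilde z_f)-\varphi(z_f)|\,dt=O(\varepsilon^{3/2+\alpha}).$$
Now integrate the difference of the two versions of (2.2). The changes in the $\psi_f$ contribute $O(\varepsilon^{5/2})$, and $\int h_\varepsilon=\frac12\varepsilon^{3/2}$. Therefore
$$\ell\cdot\tilde u(t_*)=-\tfrac12\mu\varepsilon^{3/2}+o(\varepsilon^{3/2})\ne0$$
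for small $\varepsilon$. Step 1 applies again.

From now on, discard the events of Steps 2 and 3 for all $e$ and $\ell$.

*Step 4: in each component of $G$, either all $z_f(t_*)$ vanish or none does.* Otherwise some vertex $i$ has neighbors $j$ and $j'$ with $u_i=u_j\ne u_{j'}$ at $t_*$. Let $e=\{i,j'\}$. Step 2, applied to the functional $u_i-u_j$, gives $u_i'(t_*)\ne u_j'(t_*)$.

Group the agents by the value of the pair $(u(t_*),u'(t_*))$, and let $K_i$ and $K_j$ be the groups of $i$ and $j$. They are distinct, and neither contains $j'$. The rational vector
$$\ell=\mathbf 1_{K_i}/|K_i|-\mathbf 1_{K_j}/|K_j|$$
is constant on each group, with $\ell_e\ne0$ and $\ell\cdot u(t_*)=0$. So (3.4) holds, a contradiction.

*Step 5: backward induction.* Let $\ell$ be rational with $\ell\cdot u(t_*)=0$. Replace $\ell$ by its average on each component where $u(t_*)$ is constant. The resulting vector $\bar\ell$ is rational and satisfies $\bar\ell\cdot u(t_*)=0$.

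By Step 4, every edge with $\bar\ell_f\ne0$ has $z_f(t_*)\ne0$. If such an edge existed, (3.4) would hold for $\bar\ell$. So $\bar\ell$ is constant on every component, which means $\bar\ell=\Pi_G\ell$. Since $\Pi_Gu$ is conserved during the step,
$$(\Pi_{G_n}\ell)\cdot u((n-1)\tau)=0.$$
The vector $\Pi_{G_n}\ell$ is again rational. Repeating the argument for the shorter words proves (3.2).

Finally, if $T\le n\tau$, apply (3.2) to all the differences $v_i^1-v_j^1$ and use (2.4). ∎

**Theorem 3.5** (*Volume Threshold and Time–Volume Law*). Let $P$ be the largest prime factor of $N$. For $1\le m\le N-1$, let $\mathcal F_m$ consist of all graphs with $\operatorname{vol}(G)\le2m$.

(i) If $m<P-1$, then $\mathcal F_m$ is not exact. In the ideal model, no periodic schedule flocks all data in finite time. Also, the infimum of $T$ over all schedules tends to infinity as $D(0)\to0$ through generic data with $X(0)$ bounded. In the fading model, each generic datum almost surely has $T=\infty$ under every schedule.

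(ii) If $m\ge P-1$, then one periodic schedule flocks every datum in finite time, in both models. Moreover,
$$\Lambda\le n(\mathcal F_m)\le18\Lambda,\qquad \Lambda=\frac{N\log N}{(m+1)\log(m+1)},$$
and $n(\mathcal F_m)=\Lambda$ when $N$ is a power of $m+1$. For a generic datum with $D(0)$ small in terms of $X(0)$, the least number of steps needed to flock equals $n(\mathcal F_m)$. In the fading model, each generic datum almost surely needs at least this many steps.

*Proof.* By Theorems 3.3 and 3.4, only the assertions about exact words need proof. We adapt the denominator argument, the diagonal estimate and the product construction of [8, 9].

If $m<P-1$, every component has at most $m+1<P$ vertices. All entries of $W_n$ then have denominators prime to $P$, so none equals $1/N$.

For the lower bound, let $W_n=J$, and let $C_s(i)$ be the component of $i$ in $G_s$. All matrices involved are nonnegative, so
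$$\frac1N=(W_n)_{ii}\ge\prod_{s=1}^n\frac1{|C_s(i)|}.$$
Taking logarithms and summing over $i$ gives $\sum_s\sum_C|C|\log|C|\ge N\log N$, where $C$ runs over the components of $G_s$. The function $y\mapsto(1+y)\log(1+y)$ is increasing and superadditive on $[0,\infty)$, and $\sum_C(|C|-1)\le\frac12\operatorname{vol}(G_s)$. Thus
$$\sum_{s=1}^n\Big(1+\tfrac12\operatorname{vol}(G_s)\Big)\log\Big(1+\tfrac12\operatorname{vol}(G_s)\Big)\ge N\log N.\tag{3.5}$$
In particular, $n\ge\Lambda$.

For the upper bound, let $m\ge P-1$. Write $N=N_1\cdots N_r$ with $2\le N_j\le m+1$ and $r$ minimal. Any two factors have product greater than $m+1$, so
$$r\le1+\frac{2\log N}{\log(m+1)}\le\frac{3\log N}{\log(m+1)}.$$
Arrange the agents in an $N_1\times\dots\times N_r$ array. Averaging all lines in the first direction, then all lines in the second, and so on, gives $J$.

A line in direction $j$ is connected by a path with $N_j-1$ edges. One step can therefore handle $\lfloor m/(N_j-1)\rfloor\ge m/(2N_j)$ of the $N/N_j$ lines. Each direction takes at most $2N/m+1\le6N/(m+1)$ steps, for a total of at most $18\Lambda$. If $N=(m+1)^r$, the construction takes exactly $rN/(m+1)=\Lambda$ steps. ∎

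**Remark 3.6** (*Implications of the Threshold*).

(i) *Comparison with the energy bound.* The lower bound of [1, Theorem 3.2] tends to zero with the initial velocity variance. Inequality (3.5) involves neither the variance nor $p$, and it is attained. Below the threshold, the optimal flocking time even diverges as generic data approach alignment.

(ii) *A zero–one law.* In the fading model, a random schedule flocks a generic datum in finite time with probability $1$ if the menu is exact, and with probability $0$ otherwise.

(iii) *The role of sampling.* The obstruction depends on the switching times being prescribed. Suppose instead that $d=1$ and that links can be cut at arbitrary state-dependent instants. One can then join an agent above the mean to one below it, cut the link when either reaches the mean, and repeat.

## IV. Examples and Further Results

### A. Swarms of About Twenty Agents

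The experiments of [1] use $N=20$, so $P=5$. Arrange the agents in a $4\times5$ array and connect one row or one column at a time. Repeating these nine steps flocks every datum in finite time, with at most four links active. No periodic schedule with at most three links does so. Table I shows how the threshold changes for nearby sizes.

**Table I.** Volume threshold compared with the least volume of a connected graph

| $N$ | 16 | 19 | 20 | 21 | 22 | 23 | 24 |
|---|---|---|---|---|---|---|---|
| Threshold $2(P-1)$ | 2 | 36 | 8 | 12 | 20 | 44 | 4 |
| Spanning tree $2(N-1)$ | 30 | 36 | 38 | 40 | 42 | 44 | 46 |

When $N$ is prime, the denominator argument shows that a menu is exact only if it contains a connected graph. A tolerance criterion does not see these thresholds. By Lemma 3.2, cycling through the edges of a spanning tree, one at a time, reaches every positive tolerance.

### B. Menus of Two Graphs

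**Theorem 4.1** (*Two Graphs*). The menu $\{G,G'\}$ is exact if and only if $N|C\cap C'|=|C||C'|$ for all components $C$ of $G$ and $C'$ of $G'$.

*Proof.* The matrices $E=\Pi_G-J$ and $E'=\Pi_{G'}-J$ are orthogonal projections. A word is exact precisely when the corresponding product of $E$ and $E'$ vanishes. If such a product vanishes, then $EE'E=(E'E)^TE'E$ is nilpotent, which forces $E'E=0$. So the menu is exact if and only if $\Pi_{G'}\Pi_G=J$. The entries of $\Pi_{G'}\Pi_G$ are the numbers $|C\cap C'|/(|C||C'|)$. ∎

### C. Menus of Three Graphs

**Theorem 4.2** (*Three Graphs*). No algorithm decides whether a menu of three graphs is exact. This remains true when each graph is a disjoint union of $n_0$ paths of equal length, for an absolute constant $n_0$.

We use Mihailova's fiber product [15] and a rank-one device from Paterson's work on matrix mortality [16]. The additional difficulty is that a schedule can always retrace its steps, which applies transposed matrices. We therefore arrange for the retracing itself to produce the group generators.

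*Proof.* Fix a group $H=\langle a_1,\dots,a_k\mid r_1,\dots,r_l\rangle$ with unsolvable word problem. From a word $z$ in its generators, we compute a menu that is exact if and only if $z=1$ in $H$.

*Step 1: a group with positive definite generators.* Let $F$ be the free group on $\Sigma=\{\xi_1,\eta_1,\dots,\xi_k,\eta_k,\zeta\}$, and let $*$ denote reversal of words. Regard $z$ and the $r_j$ as elements of $F$ through $a_i=\xi_i\eta_i$. Put $b_i=a_i^*=\xi_i^{-1}a_i\xi_i$.

The group $\tilde H=\langle\Sigma\mid r_j,r_j^*\rangle$ can be built as follows. Start with the free product of $H$ and the group on the $b_i$ with the reversed relators. The latter is isomorphic to $H$ by $b_i\mapsto a_i^{-1}$, so $a_i$ and $b_i$ have the same order. Adjoin stable letters $\xi_i$ conjugating $a_i$ to $b_i$, and then a free generator $\zeta$. Hence $H$ embeds in $\tilde H$, and $[z,\zeta]=1$ in $\tilde H$ only if $z=1$ in $H$.

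Let $\Gamma\le F\times F$ be generated by the pairs $(s,s)$ and $(s,r_j^*sr_j)$ with $s\in\Sigma\cup\{1\}$. Put $h=(1,[z,\zeta])$. We claim that
$$h\in\Gamma\iff z=1\text{ in }H.\tag{4.1}$$
The two entries of any element of $\Gamma$ agree in $\tilde H$, which gives the forward implication.

Conversely, $\{y:(1,y)\in\Gamma\}$ is normal in $F$, because $\Gamma$ contains the diagonal. Modulo this subgroup, the choice $s=1$ gives $r_j^*=r_j^{-1}$, and the other choices of $s$ show that $r_j$ is central. If $z=1$ in $H$, then $z$ is a product of conjugates of the $r_j^{\pm1}$. It is therefore central in the quotient, so $h\in\Gamma$.

Send the $n$-th letter of $\Sigma$ to $(Y^T)^nY^n$. In a reduced product of these matrices and their inverses, adjacent powers of $Y$ or of $Y^T$ may merge in pairs but never cancel completely. By Sanov's theorem, this embeds $F$ in $SL_2(\mathbb Z)$. Reversal becomes transposition.

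Embed $F\times F$ block diagonally in $SL_4(\mathbb Z)$. The generators of $\Gamma$ then have the form $S_j^TS_j$, $1\le j\le q$, with $S_j\in SL_4(\mathbb Z)$. In particular, $\Gamma$ is closed under transposition.

*Step 2: test vectors.* Put $\hat\gamma=\gamma\oplus I_4$ and $\rho(\gamma)=(\hat\gamma\otimes\hat\gamma)\oplus I_2$. This integer representation commutes with transposition. Its first summand acts on $8\times8$ matrices, with the trace inner product, by $U\mapsto\hat\gamma U\hat\gamma^T$. Define
$$A_1=\begin{pmatrix}I_4\\I_4\end{pmatrix},\qquad A_2=\begin{pmatrix}I_4\\-h^T\end{pmatrix},\qquad u=(2A_1A_1^T,1,0),\qquad w=(2A_2A_2^T,0,1).$$
Since $A_2^T\hat\gamma A_1=\gamma-h$,
$$w^T\rho(\gamma)u=4\|\gamma-h\|_F^2,\qquad\text{while } u^T\rho(\gamma)u\text{ and }w^T\rho(\gamma)w\text{ are odd}.\tag{4.2}$$

*Step 3: one matrix and its transpose.* Take a directed cycle with nodes $0,\dots,2q$. Label the arc $2j-2\to2j-1$ by $\rho(S_j)$, the arc $2j-1\to2j$ by $\rho(S_j)^{-1}$, and the closing arc $2q\to0$ by $uw^T$.

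Let $M$ be the block matrix that moves each block forward along its arc and applies the label. Then $M^T$ moves blocks backward and applies the transposed labels. A product of $M$ and $M^T$ sends each block into a single block, by the product of the labels along a walk.

Consider walks that avoid the closing arc. Two steps between distinct even nodes give $I$. Two steps returning to the same even node give $\rho(S_j^TS_j)^{\pm1}$, and each of these matrices occurs. So the products along such walks between any two given even nodes form exactly $\rho(\Gamma)$.

Suppose $h\notin\Gamma$. By (4.2) and closure under transposition, $y^T\rho(\gamma)y'\ne0$ for all $y,y'\in\{u,w\}$ and $\gamma\in\Gamma$. The product along any walk consists of rank-one factors $uw^T$ or $wu^T$, separated by elements of $\rho(\Gamma)$, with invertible factors at the ends. It is therefore nonzero.

Suppose $h\in\Gamma$. From any node, walk forward across the closing arc, go from $0$ to $2q$ with product $\rho(h)$, and cross the closing arc again. By (4.2), the product is zero. Concatenating such walks annihilates the blocks one after another.

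Hence some product of $M$ and $M^T$ vanishes if and only if $h\in\Gamma$.

*Step 4: the graphs.* The size $\nu$ of $M$ does not depend on $z$. Put $n_0=2\nu$ and $Q=\left(\begin{smallmatrix}I_\nu\\-I_\nu\end{smallmatrix}\right)$, and define
$$C^{12}=C^{23}=QQ^T,\qquad C^{31}=QMQ^T,\qquad C^{ba}=(C^{ab})^T.$$
These integer matrices have zero row and column sums. For each label $(k_1,k_2,k_3)\in\{1,\dots,n_0\}^3$, create
$$L+C^{12}_{k_1k_2}+C^{23}_{k_2k_3}+C^{31}_{k_3k_1}$$
agents, where the integer $L$ makes all these numbers positive. For $a=1,2,3$, let $G^a$ join each class of agents with the same $k_a$ by a path.

Each class has $Ln_0^2$ agents. For $a\neq b$, exactly $n_0(L+C^{ab}_{ij})$ agents have $k_a=i$ and $k_b=j$. Now $\Pi_{G^b}$ maps $\mathbf 1^\perp$ onto the zero-sum functions $f$ of $k_b$, and $\Pi_{G^a}$ sends such an $f$ to the function $C^{ab}f/(Ln_0)$ of $k_a$.

Consecutive repetitions of a graph can be deleted from a word, and no single $G^a$ is exact. A word with consecutively distinct indices $c_1,\dots,c_s$, $s\ge2$, is exact if and only if
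$$C^{c_sc_{s-1}}\cdots C^{c_2c_1}=0.$$
Since $Q^TQ=2I$, this product equals $2^{s-2}QUQ^T$, where $U$ is a product of the matrices $I$, $M$ and $M^T$. Every product of $M$ and $M^T$ arises in this way, because passing between indices $1$ and $3$ through $2$ contributes only $I$. Step 3 and (4.1) complete the proof. ∎

Consequently, no computable function of $N$ bounds $n(\mathcal F)$ over the exact menus of three graphs, since such a bound would reduce exactness to a finite search. By Theorem 3.3(iii), the optimal flocking time near alignment has no such bound either. The explicit upper bound of [1, Theorem 3.1] thus has no computable counterpart for general menus.

## V. Conclusion and Discussion

This study replaced the connectivity assumption in finite-time flocking by a necessary and sufficient condition: some product of component-averaging matrices must equal the global average. Under a volume bound, the condition is decided by the largest prime factor of the number of agents. It also yields a sharp time–volume inequality that persists as the initial variance tends to zero.

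One limitation should be noted. In the ideal model, our impossibility statements concern generic data near alignment. The statement for data of any size and arbitrary policies uses fluctuating gains. Theorem 3.4 shows that any exception in the ideal model is destroyed by arbitrarily small changes of the link weights, but we have not proved that the exceptional data have measure zero when $g\equiv1$. It also remains open whether exactness is decidable for menus whose graphs each have a single edge.
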